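\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Limits of C-SL: Calibrating Inertial-Acoustic Sensors\\ from Arbitrary Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A listener can learn where sounds come from by turning the head, but some movements teach more than others. Contrastive sound localization (C-SL) calibrates a microphone array in this way, and its solution is known to be unique up to sign when all pairs of rotations are observed. We ask what any method can achieve from the rotations that were actually recorded. We assume Gaussian noise, exact orientations, and an unknown array response with H\"older smoothness $\beta>1$ and a Lipschitz inverse. For a bounded number of source positions, we determine the optimal localization error, up to constants, for every sequence of rotations. With one source, the worst error over all rotations that sample a given list of directions has order $\rho^\beta$, where $\rho$ is the resolution reached at the worst-sampled direction. The upper bound comes from the hairy ball theorem. The lower bound is attained by rotations obeying Listing's law, for which one unsampled cap can prevent consistent localization on the rest of the sphere. We then study the two C-SL losses without noise. For uniformly sampled directions and recording intervals with a positive spectral gap, the error of a Lipschitz predictor is at most a constant times the fourth root of its contrastive loss, and we show that the exponent and our leading constant are optimal. The confidence-weighted sub-contrastive loss admits no such bound: for some motions covering the whole sphere, a quadratic predictor has zero loss and is wrong by $90^\circ$ almost everywhere.
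\end{abstract}

\section{Introduction}

Head movements help people localize sound~\cite{wallach}, and in principle they suffice to learn the spatial meaning of acoustic cues~\cite{aytekin}. Natural movements, however, explore only a small part of the rotation group. The eye rotates away from its primary position about axes in one plane, a rule known as Listing's law~\cite{tweed}. During large gaze shifts the head behaves much like a pan-tilt gimbal~\cite{glenn}. Two-parameter motions of this kind can present a sound from every direction while almost never presenting the same direction at two different orientations.

Mirbagheri and Doosti~\cite{csl} introduced contrastive sound localization (C-SL), which calibrates an array of unknown geometry with the help of an inertial measurement unit (IMU). A network predicts directions in the sensor frame, the IMU carries them to the world frame, and a loss penalizes their variation while the source stays in place. They prove that a bijective predictor consistent with \emph{all} pairs of rotations is correct up to sign. Their data model asks for much less, namely trajectories that sample the sphere of directions densely. This leaves open whether such data identify the array, and how accurately any algorithm can use them.

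Related methods learn sound direction jointly with camera rotation~\cite{chen}, or measure head-related transfer functions from free head movements in front of one loudspeaker~\cite{reijniers}. Cram\'er--Rao bounds for self-calibration are classical when only finitely many parameters, such as sensor positions, are unknown~\cite{rockah}. Nonparametric self-calibration from motion has been studied for cameras~\cite{nister}. The theory of contrastive learning offers identifiability under specified laws for positive pairs~\cite{zimmermann}, and error bounds based on the connectivity of those pairs~\cite{haochen}. We know of no earlier minimax rate for a rotating array whose response is an unknown function.

Our arguments rest on the hairy ball theorem, which says that a continuous tangent field on the sphere vanishes somewhere. In cryo-electron microscopy~\cite{singer}, character animation~\cite{ma} and head-direction coding~\cite{laurens}, it appears as an obstacle to choosing frames continuously. Here it works for the learner, because a wrong but consistent predictor would supply just such a choice of frames.

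\textbf{Contributions} In a Gaussian model with a smooth unknown response, we find a norm, built from the rotations and source directions, that governs the error of self-calibration. It gives a lower bound for every algorithm and every motion, with a matching upper bound when the number of sources is bounded (Theorem~\ref{thm:minimax}). For one source, we compute its worst case over all motions that sample given directions, and show that Listing's law attains this up to a constant (Theorem~\ref{thm:worst}). For the noise-free contrastive loss with uniform coverage, we prove a fourth-root error bound for Lipschitz predictors and construct examples attaining its leading constant (Theorem~\ref{thm:loss}). Finally, we show that the confidence weights of C-SL can destroy identifiability (Proposition~\ref{prop:weights}). The next section sets up the model. Proofs are in the Appendix.

\section{Self-Calibration from Arbitrary Rotations}

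\subsection{Data Model}

The frames $n=1,\dots,N$ are split into non-empty intervals $I_1,\dots,I_K$, and $i(n)$ is the index of the interval containing $n$. During $I_i$ a far-field source stays at an unknown world-frame direction $w_i\in\Sp$. We write $w=(w_1,\dots,w_K)$. The poses $R_n\in SO(3)$ are arbitrary, non-random and known exactly. The array observes
\begin{equation}\label{eq:model}
Y_n=g(x_n)+\sigma\xi_n,\qquad x_n=R_n^Tw_{i(n)},
\end{equation}
where $x_n$ is the sensor-frame direction, $g\colon\Sp\to\R^d$ is the unknown response, $\sigma>0$, and the $\xi_n$ are independent standard Gaussian vectors. This is the model of~\cite{csl} with a known unit-modulus source signal and white noise, $g$ being the stacked transfer functions. Hiding the signal from the learner can only make the problem harder.

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_0$ for the supremum norm and $\Lip$ for the Lipschitz constant. The cap of radius $r$ about $p$ is $\{x\in\Sp:|x-p|<r\}$.

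\textbf{Smoothness:} Fix $\beta>1$ and let $k=\lceil\beta\rceil-1$. On Euclidean space, $\norm{\cdot}_\beta$ is the largest of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(\beta-k)$-H\"older constant of the $k$-th derivative. A function $v$ on $\Sp$ is given the norm of its extension $\tilde v(y)=\chi(|y|)v(y/|y|)$, where $\chi$ is a fixed smooth function supported in $[1/2,2]$ with $\chi(1)=1$. We assume that $g$ belongs to
\[
\G(\Lambda)=\{g:\ \norm{g}_\beta\le\Lambda,\ \ |g(x)-g(y)|\ge|x-y|/\Lambda\ \text{ for all }x,y\in\Sp\}.
\]
The second condition is a quantitative form of the bijectivity assumed in~\cite{csl}. The positive constants $c$, $C$ and $\Lambda'\ge\Lambda$ depend only on $\beta,\Lambda,d$, and $c,C$ may change from line to line.

\textbf{Error metric:} The pairs $(w,g)$ and $(-w,g(-\,\cdot))$ generate the same data. We therefore measure error by $\err(a,b)=|a\times b|$, the sine of the angle, which is a metric on directions up to sign.

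\textbf{Test sounds:} Localization after calibration is part of the same model. A \emph{test interval} is an extra interval during which the array does not move.

\subsection{Motion Norm}

Suppose each source $w_i$ is displaced by $z_i\in\R^3$. The direction $x_n$ then moves by $R_n^Tz_{i(n)}$. If these displacements are nearly the values $v(x_n)$ of one smooth field, a small change of the array can hide them. This suggests the following definition. For $z\in(\R^3)^K$, let
\begin{equation}\label{eq:norm}
\norm{z}_w=\inf_{v\colon\Sp\to\R^3}\Big\{\norm{v}_\beta+\frac1\sigma\Big(\sum_n|v(x_n)-R_n^Tz_{i(n)}|^2\Big)^{1/2}\Big\},
\end{equation}
and put
\begin{equation}\label{eq:eps}
\eps_i(w)=\min\Big\{1,\ \max_{\norm{z}_w\le1}|w_i\times z_i|\Big\}.
\end{equation}
We call~\eqref{eq:norm} the \emph{motion norm}. It is the value of a convex problem and does not involve $g$.

\begin{theorem}\label{thm:minimax}
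In model~\eqref{eq:model}, the following hold for every sequence of poses.
\begin{enumerate}
\item[(a)] For every $w$, every $g\in\G(\Lambda)$ and every $i$, there are $w'$ and $g'\in\G(\Lambda')$, with $\eps_i(w')\le C\eps_i(w)$, that have the following property. Under at least one of $(w,g)$ and $(w',g')$, any given estimator of the $i$-th source has error at least $c\,\eps_i(w)$ with probability at least $1/3$.
\item[(b)] There is an estimator $\hat w$, which may use $\beta,\Lambda,\sigma$, such that for all $w$, all $g\in\G(\Lambda)$ and all $t\ge1$, with probability at least $1-e^{-t}$,
\[
\err(\hat w_i,w_i)\le C\sqrt{K\log(2K)+t}\;\eps_i(w)\qquad\text{for all }i.
\]
\end{enumerate}
\end{theorem}

Part (b), applied with $\Lambda'$ in place of $\Lambda$, covers both hypotheses in (a). So for bounded $K$ the local minimax error is $\eps_i(w)$, up to constants that do not depend on the motion, the sample size or the noise level. The lower bound has no dependence on $K$. Since the poses are known, both bounds apply equally to each sensor-frame direction $x_n$ with $n\in I_i$.

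Matching a two-point lower bound over a convex class goes back to Donoho and Liu~\cite{donoho}; for finite unions of convex classes see Cai and Low~\cite{cai}. Our estimator uses Birg\'e's tournament of tests~\cite{birge}. The step specific to this nonlinear problem is Lemma~\ref{lem:transfer}, which shows that statistically close hypotheses have comparable motion norms.

\subsection{Worst-Case Rotations}

Taking $v=0$ in~\eqref{eq:norm} gives
\begin{equation}\label{eq:parametric}
\eps_i(w)\ge\min\{1,\sigma/\sqrt{|I_i|}\},
\end{equation}
which is the rate for a known array. Some motions attain it. Let $K=1$, and suppose the frames come in pairs whose poses differ by a half turn about the source. The two frames of a pair share $x_n$ and have opposite tangential displacements. The sum in~\eqref{eq:norm} is then at least $N|w_1\times z_1|^2$ for every $v$, so equality holds in~\eqref{eq:parametric}. Two natural families of motions behave very differently.

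\textbf{Listing's law:} Let $H_y=I-2yy^T/|y|^2$ be the reflection in the plane orthogonal to $y$. A pose obeys Listing's law with primary direction $b$ if it is a rotation about an axis orthogonal to $b$. Equivalently, $R^T=H_yH_b$ for some $y\ne0$.

\textbf{Roll-free motion:} Let $\mathbf i,\mathbf j,\mathbf k$ be the forward, interaural and vertical axes. A pose is roll-free if it is a rotation about $\mathbf j$ by a pitch angle of magnitude at most $90^\circ$, followed by any rotation about $\mathbf k$. A source is at ear height if $w_i\perp\mathbf k$.

\begin{proposition}\label{prop:flat}
Consider either of the following situations.
\begin{enumerate}
\item[(i)] $K=1$, all poses obey Listing's law with primary direction $b$, and $P=\{H_bw_1\}$.
\item[(ii)] $K$ is arbitrary, all sources are at ear height, all poses are roll-free with pitch of magnitude at most $60^\circ$, and $P=\{\mathbf j,-\mathbf j\}$.
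\end{enumerate}
If $0<r\le1$ and at most $\sigma^2r^{-2\beta}$ frames have $\dist(x_n,P)<r$, then $\eps_i(w)\ge c\,r^\beta$ for every $i$. In case (i), the same bound holds for an added test interval of any length whose sensor-frame direction is at distance at least $r$ from $P$.
\end{proposition}

For these motions, no amount of data elsewhere makes up for a shortage of frames near $P$. The next theorem shows that no single-source motion can be worse than its worst-sampled cap allows. Define
\begin{equation}\label{eq:rho}
\rho=\sup\Big\{r\in(0,1]:\ \text{some cap of radius $r$ contains $x_n$ for at most $\sigma^2r^{-2\beta}$ frames $n$}\Big\}.
\end{equation}
This is the usual balance of bias and variance in nonparametric regression~\cite{stone}, taken at the least favorable direction.

\begin{theorem}\label{thm:worst}
Fix any directions $x_1,\dots,x_N$, and let $\rho$ be given by~\eqref{eq:rho}.
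\begin{enumerate}
\item[(a)] Let $K=1$. Every choice of poses with $R_n^Tw_1=x_n$ has $\eps_1(w)\le C\rho^\beta$. If a test interval with at least $\sigma^2\rho^{-2\beta}$ frames is added, then also $\eps_2(w)\le C\rho^\beta$.
\item[(b)] Let $K=1$. For every $w_1$, some choice of poses with $R_n^Tw_1=x_n$ obeys Listing's law and has $\eps_1(w)\ge c\rho^\beta$. For these poses, every test interval with direction outside one fixed cap of radius $\rho/2$ has $\eps_2(w)\ge c\rho^\beta$.
\item[(c)] Let $K$ be arbitrary. Link two intervals if there are at least $\sigma^2\rho^{-2\beta}$ disjoint pairs of frames, one frame from each interval, whose directions are within distance $\rho^\beta$. If the resulting graph is connected, then $\eps_i(w)\le CK\rho^\beta$ for all $i$, whatever the poses.
\end{enumerate}
\end{theorem}

So with one source, dense sampling of directions does suffice for calibration, but the guarantee is set by a single cap. With labels, missing a cap harms the estimate of $g$ only near that cap. Without labels, it can leave an error of fixed size at every other direction. Table~\ref{tab:rates} lists some consequences.

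\begin{table}[t]
\centering
\caption{Size of $\eps_i$ for fixed $\sigma$ and large $N$. Even coverage means that every cap of radius $r\in[N^{-1/4},1]$ contains $\Theta(Nr^2)$ of the directions.}
\label{tab:rates}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Motion & Sources & Coverage & $\eps_i$\\
\midrule
Half turns about the source & one & any & $\sigma N^{-1/2}$\\
Arbitrary & one & even & $O(N^{-\beta/(2\beta+2)})$\\
Listing's law & one & even & $\Theta(N^{-\beta/(2\beta+2)})$\\
Listing's law & one & no frame within $r$ of $P$ & $\ge c\,r^\beta$\\
Roll-free, pitch $\le60^\circ$ & any number, at ear height & no frame within $r$ of $P$ & $\ge c\,r^\beta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of the Contrastive Losses}

The bounds above concern all algorithms. We now ask what a small value of either C-SL loss proves about a predictor $f$. In this section there is no noise and $g$ is injective, so we can work with the composition $f\circ g$.

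\subsection{Contrastive Loss}

Let $h=f\circ g\colon\Sp\to\Sp$. A \emph{sampling scheme} draws a random interval, with source $w$, and then draws two poses $R,R'$ independently from a distribution attached to that interval. Put $x=R^Tw$ and $x'=R'^Tw$. We assume that $x$ is uniform on $\Sp$. The population form of the pairwise loss of~\cite{csl}, and the mean error, are
\[
\Lc(h)=\E|Rh(x)-R'h(x')|^2,\qquad m(h)=\E\,\err(h(x),x).
\]
In the spirit of~\cite{haochen}, we measure the overlap between intervals by a spectral gap. This is the largest $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:gap}
\E(\phi(x)-\phi(x'))^2\ge2\lambda\Var\phi(x)\qquad\text{for all real }\phi\in L^2(\Sp).
\end{equation}
The gap depends only on the directions visited in each interval. A single interval has $\lambda=1$. In this subsection, Lipschitz constants refer to arc length.

\begin{theorem}\label{thm:loss}
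\leavevmode
\begin{enumerate}
\item[(a)] Consider a sampling scheme with uniform $x$ and gap $\lambda>0$. If $h$ is continuous and $\Lc(h)=0$, then $h=\pm\mathrm{id}$. If $h$ is $\ell$-Lipschitz, then
\begin{equation}\label{eq:fourth}
\Lc(h)\ge\frac{\lambda\,m(h)^4}{6(\ell+1)^2+3m(h)^2}
\qquad\text{and}\qquad
\Var\langle h(x),x\rangle\le\frac{\Lc(h)}{2\lambda}.
\end{equation}
\item[(b)] For every $\lambda\in(0,1]$ there is a scheme with uniform $x$ and gap $\lambda$ that has the following property. For all $\ell>1$ and $0<\delta\le\min\{(\ell-1)/3,\pi/4\}$, some $\ell$-Lipschitz map $h_\delta$ is wrong by the angle $\delta$ everywhere outside two caps of angular radius $\delta/(\ell+1)$, and yet
\[
\Lc(h_\delta)\le\frac{\lambda\,\delta^4}{6(\ell+1)^2}.
\]
\end{enumerate}
\end{theorem}

The variance bound in~\eqref{eq:fourth} says that at small loss the same sign applies on most of the sphere. For fixed $\ell>1$ and $\lambda$, the two parts show that the largest mean error compatible with loss at most $L$ is
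\[
(1+o(1))\big(6(\ell+1)^2L/\lambda\big)^{1/4}\qquad\text{as }L\to0.
\]
For example, with $\lambda=1$, a $2$-Lipschitz predictor can be wrong by $10^\circ$ on $99.8\%$ of the sphere while $\sqrt{\Lc}<0.0042$, a contrast of less than a quarter of a degree.

The exponent is different when all rotations are seen. If $R$ is uniform on $SO(3)$ within each interval, the mean world-frame prediction is $w\,\E\langle h(x),x\rangle$. Then $\Lc(h)=2-2(\E\langle h(x),x\rangle)^2\ge2m(h)^2$.

\subsection{Sub-Contrastive Loss}

For training, C-SL lets $F=f\circ g$ take values in $\R^3$ and treats $|F|$ as a confidence. Each interval is cut in two, and the vectors $R_nF(x_n)$ are summed over each part. The sub-contrastive loss is the squared distance between the two normalized sums, added over intervals. It is defined when the sums are nonzero.

A confidence that vanishes in the right place escapes the hairy ball theorem. This device is used deliberately to build continuous frames and direction codes~\cite{dym,laurens}. In C-SL it creates false solutions.

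\begin{proposition}\label{prop:weights}
Each of the following quadratic predictors has zero sub-contrastive loss for every choice of cuts at which the loss is defined.
\begin{enumerate}
\item[(i)] Let there be one source $w$, let the poses obey Listing's law with primary direction $b$, and put $p=H_bw$. For any $w^\circ\in\Sp$, take
\[
F(x)=|x-p|^2H_bw^\circ-2\langle x-p,H_bw^\circ\rangle(x-p).
\]
At every $x\ne p$, its angular error is the angle between $w^\circ$ and $w$.
\item[(ii)] Let there be any number of sources at ear height, and let the poses be roll-free. In the coordinates $x=(q_1,q_2,q_3)$, take $F(x)=q_1(-q_3,0,q_1)$. Its angular error is $90^\circ$ wherever $q_1\ne0$.
\end{enumerate}
\end{proposition}

Either family of motions can sample the sphere uniformly within one interval. On those same data, Theorem~\ref{thm:loss} shows that the pairwise loss with continuous unit-length outputs vanishes only at $\pm\mathrm{id}$.

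\section{Conclusion}

We determined how accurately a rotating array with a smooth unknown response can calibrate itself in Gaussian noise, for every motion and a bounded number of sources. With one source, covering the sphere is enough for a topological reason, and Listing's law makes the resulting guarantee tight. Rotation about the source direction can restore the rate of a known array, which suggests including it when wearable devices are calibrated. The simulations in~\cite{csl} use random axes and random sources, so our worst-case examples do not conflict with them.

Our estimator is not computationally efficient, and we do not know the best dependence on $K$ in Theorem~\ref{thm:minimax}(b). The lower bounds concern the full H\"older class, so a finite-dimensional physical model of the array may allow faster rates.

\newpage
\section*{Appendix}

\subsection*{A\quad Preliminaries}

We use the following standard facts about H\"older norms of order $\beta>1$~\cite[Appendix A]{hormander}. They pass to $\Sp$ through finitely many charts.
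\begin{align}
\Lip\phi&\le C\norm{\phi}_0^{1-1/\beta}\norm{\phi}_\beta^{1/\beta},\tag{H1}\\
\norm{\phi\psi}_\beta&\le C\big(\norm{\phi}_0\norm{\psi}_\beta+\norm{\phi}_\beta\norm{\psi}_0\big),\tag{H2}\\
\norm{\phi\circ\psi}_\beta&\le C\norm{\phi}_\beta(1+\norm{\psi}_\beta)^\beta.\tag{H3}
\end{align}
We also use the inverse function estimate (H4): if $\psi$ is a diffeomorphism onto a disc or onto $\Sp$, then $\norm{\psi^{-1}}_\beta$ is bounded in terms of $\norm{\psi}_\beta$, $\norm{\psi^{-1}}_0$, $\Lip(\psi^{-1})$ and the radius of the disc.

The expression~\eqref{eq:norm} is homogeneous and subadditive in $z$. Considering the frame of $I_i$ with the smallest residual gives
\begin{equation}\label{eq:positive}
|z_i|\le\max\{1,\sigma/\sqrt{|I_i|}\}\,\norm{z}_w,
\end{equation}
so it is a norm. Taking $v=\mathrm{id}$ gives
\begin{equation}\label{eq:self}
\norm{w}_w\le C.
\end{equation}
For any $v$, the tangent field $u(x)=x\times v(x)$ satisfies
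\begin{equation}\label{eq:cross}
\norm{u}_\beta\le C_1\norm{v}_\beta,\qquad
|u(x_n)-R_n^T(w_i\times z_i)|\le|v(x_n)-R_n^Tz_i|\quad(n\in I_i),
\end{equation}
where $C_1=C_1(\beta)\ge1$. The second inequality holds because $R_n^T(w_i\times z_i)=x_n\times R_n^Tz_i$.

A \emph{hypothesis} is a pair $\theta=(w,g)$. Its mean vector is $\mu(\theta)=(g(x_n))_n\in\R^{dN}$, and we put $D(\theta,\theta')=|\mu(\theta)-\mu(\theta')|/\sigma$. The directions belonging to $w'$ are written $x_n'$.

\subsection*{B\quad Proof of Theorem~\ref{thm:minimax}}

\begin{lemma}\label{lem:inverse}
For each $g\in\G(\Lambda)$ there is $f\colon\R^d\to\R^3$ with $f\circ g=\mathrm{id}$ and $\norm{f}_\beta\le C$.
\end{lemma}

\begin{proof}
Fix $p\in\Sp$. The singular values of $dg(p)$ lie in $[1/\Lambda,\Lambda]$. Let $\Pi$ be the orthogonal projection of $\R^d$ onto the image of $dg(p)$. Since $dg$ is uniformly H\"older, there is $s=s(\beta,\Lambda)\in(0,1)$ such that $\Pi\circ g$ is $2\Lambda$-bi-Lipschitz on the cap $U$ of radius $s$ about $p$. Its image therefore contains the disc of radius $s/(4\Lambda)$ about $\Pi g(p)$. By (H4), the inverse $\psi$ on that disc has norm at most $C$.

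Define $f_p=\psi\circ\Pi$ on the ball $B_p\subset\R^d$ of radius $s/(4\Lambda)$ about $g(p)$. If $g(x)\in B_p$, then $|x-p|<s/4$, so $x\in U$ and $f_p(g(x))=x$. At most $C$ of the concentric balls of half the radius cover $g(\Sp)$. Choose smooth functions $\phi_p$ supported in the corresponding $B_p$, with $\norm{\phi_p}_\beta\le C$ and $\sum_p\phi_p=1$ on $g(\Sp)$. Then $f=\sum_p\phi_pf_p$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\theta=(w,g)$ and $\theta'=(w',g')$ with $g,g'\in\G(\Lambda)$. Then for all $z$,
\[
\norm{z}_w\le C\big(1+D(\theta,\theta')\big)\norm{z}_{w'}.
\]
\end{lemma}

\begin{proof}
Let $f'$ be the left inverse of $g'$ from Lemma~\ref{lem:inverse}, and put $h=f'\circ g\colon\Sp\to\R^3$. By (H3), $\norm{h}_\beta\le C$. Also
\[
|h(x_n)-x_n'|=|f'(g(x_n))-f'(g'(x_n'))|\le C|g(x_n)-g'(x_n')|.
\]
Given a field $v$, put $v_1=\tilde v\circ h$. By (H3), $\norm{v_1}_\beta\le C\norm{v}_\beta$. Since $\Lip\tilde v\le\norm{v}_\beta$,
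\[
\Big(\sum_n|v_1(x_n)-R_n^Tz_{i(n)}|^2\Big)^{1/2}
\le\Big(\sum_n|v(x_n')-R_n^Tz_{i(n)}|^2\Big)^{1/2}+C\sigma D(\theta,\theta')\norm{v}_\beta.
\]
Insert $v_1$ in~\eqref{eq:norm} and take the infimum over $v$.
\end{proof}

\begin{lemma}\label{lem:deform}
There are constants $\eta\in(0,1/2]$ and $\Lambda'$ with the following property. Suppose $\norm{z}_w<\eta$ and $w_i+z_i\ne0$ for all $i$, and put $w_i'=(w_i+z_i)/|w_i+z_i|$. Then for each $g\in\G(\Lambda)$ there are $g_1,g_2\in\G(\Lambda')$ with
\[
D\big((w,g),(w',g_1)\big)\le\tfrac12,\qquad D\big((w,g_2),(w',g)\big)\le\tfrac12.
\]
\end{lemma}

\begin{proof}
Choose $v$ for which the expression in braces in~\eqref{eq:norm} is below $\eta$, and put $h(x)=(x+v(x))/|x+v(x)|$. The function $(x,y)\mapsto(x+y)/|x+y|-x$ is smooth on $\Sp\times\{|y|\le1/2\}$ and vanishes at $y=0$. Hence $\norm{h}_\beta\le C$, and $\Lip(h-\mathrm{id})\le C\eta\le1/2$ for small $\eta$. So $h$ is injective, and it is onto by invariance of domain. Both $h$ and $h^{-1}$ are $2$-Lipschitz. By (H3) and (H4), $g_1=g\circ h^{-1}$ and $g_2=g\circ h$ lie in $\G(\Lambda')$ for a suitable constant $\Lambda'$.

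The vector $x_n'$ is the normalization of $x_n+R_n^Tz_{i(n)}$. Nonzero vectors satisfy $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$, and $|x_n+v(x_n)|\ge1/2$. Therefore
\[
\Big(\sum_n|h(x_n)-x_n'|^2\Big)^{1/2}\le4\Big(\sum_n|v(x_n)-R_n^Tz_{i(n)}|^2\Big)^{1/2}\le4\eta\sigma.
\]
Both $|g(x_n)-g_1(x_n')|$ and $|g_2(x_n)-g(x_n')|$ are at most $2\Lambda|h(x_n)-x_n'|$. It now suffices to require $\eta\le1/(16\Lambda)$.
\end{proof}

From here on, we apply Lemma~\ref{lem:transfer} to the class $\G(2\Lambda')$. This changes only its constant.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Write $\eps=\eps_i(w)$, and choose $z$ with $\norm{z}_w\le1$ and $|w_i\times z_i|=\eps$. Put $c_1=\eta/(2C_1)$ and $z_j'=c_1\,w_j\times z_j$ for all $j$. Then $z_j'\perp w_j$, and $\norm{z'}_w\le\eta/2$ by~\eqref{eq:cross}. Lemma~\ref{lem:deform}, applied to $z'$, gives $(w',g')$ with $D((w,g),(w',g'))\le1/2$. The two Gaussian laws are therefore within total variation distance $1/4$.

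The angle between $w_i$ and $w_i'$ has tangent $c_1\eps\le1$, so $\err(w_i,w_i')\ge c_1\eps/\sqrt2$. No estimate can have error below $c_1\eps/3$ for both. The two probabilities of an error of at least $c_1\eps/3$ thus sum to at least $3/4$, and one of them exceeds $1/3$.

It remains to bound $\eps_i(w')$, and we may assume $\eps<1$. Then $\sigma<\sqrt{|I_i|}$ by~\eqref{eq:parametric}. If $\norm{y}_{w'}\le1$, then $|y_i|\le1$ by~\eqref{eq:positive} and $\norm{y}_w\le C$ by Lemma~\ref{lem:transfer}. Hence $|w_i'\times y_i|\le|w_i\times y_i|+|w_i'-w_i|\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
\emph{Step 1: a net of sources.} Call a subset of $(\Sp)^K$ separated if any two distinct members $a,b$ satisfy $\max\{\norm{a-b}_a,\norm{a-b}_b\}\ge\eta$. For $s\ge1$, call $a$ an $s$-neighbor of $a^*$ if $D((a,g_1),(a^*,g_2))\le s$ for some $g_1,g_2\in\G(2\Lambda')$.

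Let $a\ne b$ be $s$-neighbors of $a^*$ in a separated set. Lemma~\ref{lem:transfer} and~\eqref{eq:self} give $\norm{a}_{a^*}\le Cs$. The same lemma in the other direction gives $\eta\le Cs\norm{a-b}_{a^*}$. Comparing volumes of balls in the $3K$-dimensional norm $\norm{\cdot}_{a^*}$, we find that
\begin{equation}\label{eq:count}
\text{a separated set contains at most $(Cs)^{6K}$ $s$-neighbors of any $a^*$.}
\end{equation}
Every $a$ is an $s$-neighbor once $s\ge2\Lambda\sqrt N/\sigma$. So separated sets have bounded size, and we fix a maximal one, $A$.

\emph{Step 2: convex sets of responses.} Since $\beta>1$, the Arzel\`a--Ascoli theorem shows that $\G(\Lambda')$ is totally bounded in the $C^1$ norm. So there are $g^{1},\dots,g^{J}\in\G(\Lambda')$, with $J\le C$, such that the sets
\[
B_j=\{g:\ \norm{g}_\beta\le\Lambda',\ \Lip(g-g^{j})\le1/(2\Lambda')\}
\]
cover $\G(\Lambda')$. Each $B_j$ is convex, compact in the supremum norm, and contained in $\G(2\Lambda')$. For $a\in A$ and $j\le J$, define the \emph{cell} $\Gamma_{a,j}=\{\mu(a,g):g\in B_j\}$. It is a compact convex subset of $\R^{dN}$. Write $\Delta(\Gamma,\Gamma')=\dist(\Gamma,\Gamma')/\sigma$.

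\emph{Step 3: the estimator.} For each two cells at positive distance, fix a pair of nearest points. Say that $\Gamma$ beats $\Gamma'$ if $Y=(Y_n)_n$ is at least as close to the chosen point of $\Gamma$ as to that of $\Gamma'$. The score of a cell is its largest distance $\Delta$ to a cell that beats it, or $0$ if there is none. Choose a cell $\hat\Gamma=\Gamma_{\hat w,j}$ of least score and output $\hat w$. Of two cells at positive distance, one beats the other. Hence every cell $\Gamma$ satisfies
\begin{equation}\label{eq:score}
\Delta(\hat\Gamma,\Gamma)\le\max\{\mathrm{score}(\hat\Gamma),\mathrm{score}(\Gamma)\}=\mathrm{score}(\Gamma).
\end{equation}

\emph{Step 4: the error.} Let $(w,g)$ be the truth. By maximality, some $a^*\in A$ has $\norm{w-a^*}_{a^*}<\eta$. Lemma~\ref{lem:deform}, applied at $a^*$ with $z=w-a^*$, gives $g^*\in\G(\Lambda')$ with $D((a^*,g^*),(w,g))\le1/2$. Choose $j^*$ with $g^*\in B_{j^*}$, and let $\Gamma^*=\Gamma_{a^*,j^*}$.

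Consider a cell $\Gamma$ with $\Delta=\Delta(\Gamma^*,\Gamma)\ge2$. Let $p\in\Gamma^*$ and $q\in\Gamma$ be the chosen nearest points, and put $\nu=(q-p)/|q-p|$. By convexity, $\langle y-p,\nu\rangle\le0$ for all $y\in\Gamma^*$, so $\langle\mu(w,g)-p,\nu\rangle\le\sigma/2$. The cell $\Gamma$ beats $\Gamma^*$ only if $\langle Y-p,\nu\rangle\ge\sigma\Delta/2$. This requires $\langle\xi,\nu\rangle\ge(\Delta-1)/2\ge\Delta/4$, which has probability at most $e^{-\Delta^2/32}$.

By~\eqref{eq:count}, at most $J(Cs)^{6K}$ cells have $\Delta(\Gamma^*,\Gamma)\le s$. Summing over dyadic ranges of $\Delta$ gives, for $s\ge2$,
\[
\PP\big(\mathrm{score}(\Gamma^*)>s\big)\le\sum_{k\ge0}J\,(C2^{k+1}s)^{6K}e^{-4^ks^2/32}.
\]
Take $s=C_2\sqrt{K\log(2K)+t}$ with $C_2$ a large constant. The $k$-th term is then at most $e^{-4^ks^2/64}$, and the sum is at most $e^{-t}$.

Outside this event, \eqref{eq:score} shows that $\hat w$ is an $s$-neighbor of $a^*$. Two uses of Lemma~\ref{lem:transfer}, followed by~\eqref{eq:self}, give
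\[
\norm{\hat w}_w\le C\norm{\hat w}_{a^*}\le Cs\norm{\hat w}_{\hat w}\le Cs.
\]
If $\eps_i(w)<1$, definition~\eqref{eq:eps} now gives $|w_i\times\hat w_i|\le Cs\,\eps_i(w)$. If $\eps_i(w)=1$, this bound is trivial.
\end{proof}

\subsection*{C\quad Proofs of Proposition~\ref{prop:flat} and Theorem~\ref{thm:worst}}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
We first find unit vectors $u_i\perp w_i$ and a smooth field $e$ on $\Sp\setminus P$ such that
\begin{equation}\label{eq:flat}
R_n^Tu_{i(n)}=e(x_n)\ \text{ whenever }x_n\notin P,\qquad
|d^ke(x)|\le C\dist(x,P)^{-k}\ \text{ for }0\le k\le\lceil\beta\rceil.
\end{equation}

In case (i), put $p=H_bw_1$. If $R^T=H_yH_b$, then $x=R^Tw_1=H_yp$. When $x\ne p$, this forces $y$ to be parallel to $x-p$, so
\begin{equation}\label{eq:listing}
R^T=H_{x-p}H_b.
\end{equation}
Take any unit $u_1\perp w_1$, and let $e(x)=H_{x-p}H_bu_1$. This is homogeneous of degree zero in $x-p$, which gives the derivative bounds. It is also a unit vector orthogonal to $x=H_{x-p}H_bw_1$. So for a test interval with pose $R$ and direction $y\ne p$, we can take $u_2=Re(y)$.

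In case (ii), take $u_i=\mathbf k$ for all $i$. For a roll-free pose with pitch $\varphi$, the unit vector $R^T\mathbf k$ is orthogonal to $\mathbf j$ and has third coordinate $\cos\varphi$. It is orthogonal to $x=(q_1,q_2,q_3)$ because the source is at ear height. Put $\bar q=(q_1^2+q_3^2)^{1/2}$. For $x\notin P$ it follows that
\begin{equation}\label{eq:up}
|q_1|=\bar q\cos\varphi,\qquad\text{and}\qquad
R^T\mathbf k=\operatorname{sign}(q_1)\,(-q_3,0,q_1)/\bar q\quad\text{if }q_1\ne0.
\end{equation}
Choose a smooth function $S$ with $S(t)=\operatorname{sign}t$ for $|t|\ge1/2$, and let $e(x)=S(q_1/\bar q)(-q_3,0,q_1)/\bar q$. Since $\cos\varphi\ge1/2$, the first part of~\eqref{eq:flat} holds. The second holds because $e$ is homogeneous of degree zero in $(q_1,q_3)$ and $\bar q$ is comparable to $\dist(x,P)$.

Now let $\zeta\colon\Sp\to[0,1]$ be a smooth cutoff that is $0$ within $r/2$ of $P$ and $1$ at distance at least $r$, with $|d^k\zeta|\le Cr^{-k}$. Put $v=r^\beta\zeta e$ and $z_i=r^\beta u_i$. Then $|d^kv|\le Cr^{\beta-k}$ for $k\le\lceil\beta\rceil$. For $k=\lceil\beta\rceil-1$ this gives
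\[
|d^kv(x)-d^kv(y)|\le C\min\{r^{\beta-k},\,r^{\beta-k-1}|x-y|\}\le C|x-y|^{\beta-k},
\]
so $\norm{v}_\beta\le C$. The residual $|v(x_n)-R_n^Tz_{i(n)}|$ is zero when $\dist(x_n,P)\ge r$, and at most $r^\beta$ otherwise. The squared residuals therefore sum to at most $\sigma^2$. Thus $\norm{z}_w\le C$, while $|w_i\times z_i|=r^\beta$ for every $i$.
\end{proof}

The upper bounds use the following form of the hairy ball theorem for scattered samples.

\begin{lemma}\label{lem:hairy}
Let $u$ be a tangent field on $\Sp$ with $\norm{u}_\beta\le1$, and let $X\subset\Sp$ meet every cap of radius $r$. Suppose that $a\ge0$, $\tau\ge r^\beta$, and $\big||u(x)|-a\big|\le\tau$ for all $x\in X$. Then $a+\norm{u}_0\le C\tau$.
\end{lemma}

\begin{proof}
Since $a\le1+\tau$, we may assume $\tau\le1$ and $a\le2$. Any $\phi$ of finite norm satisfies $\norm{\phi}_0\le\sup_X|\phi|+r\Lip\phi$. By (H1) and Young's inequality, $r\Lip\phi\le\frac12\norm{\phi}_0+Cr^\beta\norm{\phi}_\beta$. Hence
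\begin{equation}\label{eq:sampling}
\norm{\phi}_0\le2\sup_X|\phi|+C\tau\norm{\phi}_\beta.
\end{equation}
With $\phi=u$ this gives $\norm{u}_0\le C(a+\tau)$.

Next take $\phi=|u|^2-a^2$. On $X$ we have $|\phi|\le\tau(2a+\tau)$. By (H2), $\norm{\phi}_\beta\le C(\norm{u}_0+a^2)\le C(a+\tau)$. So~\eqref{eq:sampling} gives $\norm{\phi}_0\le C\tau(a+\tau)$. By the hairy ball theorem $u$ has a zero, and there $|\phi|=a^2$. Thus $a^2\le C\tau(a+\tau)$, which implies $a\le C\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The condition in~\eqref{eq:rho} holds for small $r$, and it persists when $r$ decreases.

For (b), the condition therefore holds at $r=\rho/2$, for a cap with some center $p$. Choose $b$ with $H_bw_1=p$. Put $R_n^T=H_{x_n-p}H_b$ if $x_n\ne p$, and $R_n^T=H_yH_b$ with $y\perp p$ otherwise. These poses obey Listing's law and satisfy $R_n^Tw_1=x_n$. Proposition~\ref{prop:flat}(i) gives both claims.

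For (a) and (c) we may assume $\rho<1/2$, since $\eps_i\le1$. Put $r=2\rho$. Every cap of radius $r$ then contains $x_n$ for more than $\sigma^2r^{-2\beta}$ frames $n\le N$. Let $\norm{z}_w<1$, and put $a_i=|w_i\times z_i|$. By~\eqref{eq:cross} there is a tangent field $u$ with $\norm{u}_\beta\le C_1$ such that the numbers $\delta_n=\big||u(x_n)|-a_{i(n)}\big|$ satisfy $\sum_n\delta_n^2\le\sigma^2$. At most $\sigma^2r^{-2\beta}$ frames have $\delta_n>r^\beta$. So the set
\[
X=\{x_n:\ n\le N,\ \delta_n\le r^\beta\}
\]
meets every cap of radius $r$.

In case (a), Lemma~\ref{lem:hairy}, applied to $u/C_1$ and $a_1/C_1$, gives $a_1+\norm{u}_0\le C\rho^\beta$. A test interval with at least $\sigma^2\rho^{-2\beta}$ frames contains a frame with $\delta_n\le\rho^\beta$. Hence $a_2\le\norm{u}_0+\rho^\beta\le C\rho^\beta$.

In case (c), let intervals $i$ and $j$ be linked. One of their disjoint pairs $(n,n')$ has $\delta_n^2+\delta_{n'}^2\le\rho^{2\beta}$. Hence $|a_i-a_j|\le2\rho^\beta+C_1|x_n-x_{n'}|\le C\rho^\beta$. By connectedness, all the $a_i$ are within $CK\rho^\beta$ of $a_1$. So $\big||u|-a_1\big|\le CK\rho^\beta$ on $X$, and Lemma~\ref{lem:hairy} gives $a_1\le CK\rho^\beta$. The same bound follows for every $a_i$.

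In both cases, taking the supremum over $z$ completes the proof.
\end{proof}

\subsection*{D\quad Proofs of Theorem~\ref{thm:loss} and Proposition~\ref{prop:weights}}

For a tangent field $v$, let $\nabla v(x)$ be its covariant derivative, viewed as a linear map of the tangent plane at $x$. The next lemma is a Gauss--Bonnet computation. The one-form in its proof, and the practice of cutting off a unit field near its singularities, are familiar from Ginzburg--Landau theory on surfaces~\cite{ignat}.

\begin{lemma}\label{lem:variance}
Let $v$ be a smooth tangent field such that $\nabla v$ has operator norm at most $\kappa>0$ everywhere. Let $x$ be uniform on $\Sp$, and put $m=\E|v(x)|$. Then
\[
\Var|v(x)|\ge\frac{m^4}{6(2\kappa^2+m^2)}.
\]
\end{lemma}

\begin{proof}
Define the one-form $\alpha_v=\det(x,v,dv)$. Let $t_1,t_2$ be orthonormal tangent vectors with $t_1\times t_2=x$, and write $v_j=\langle v,t_j\rangle$. The derivative $\partial_jv$ along $t_j$ has normal component $-v_jx$. Hence
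\begin{align*}
d\alpha_v(t_1,t_2)&=\det(t_1,v,\partial_2v)-\det(t_2,v,\partial_1v)+2\det(x,\partial_1v,\partial_2v)\\
&=-v_2^2-v_1^2+2\det\nabla v.
\end{align*}
Where $v\ne0$, put $e=v/|v|$. Then $\alpha_v=|v|^2\alpha_e$. Since $\nabla e$ has rank at most one, the same formula gives $d\alpha_e=-dA$.

By Sard's theorem, $t^2$ is a regular value of $|v|^2$ for almost every $t>0$. For such $t$, let $U=\{|v|<t\}$, with area $|U|$. Stokes' theorem on $U$ and on its complement gives
\[
\int_U(2\det\nabla v-|v|^2)\,dA=t^2\int_{\partial U}\alpha_e=t^2(4\pi-|U|).
\]
The left side is at most $2\kappa^2|U|$. So $\PP(|v|<t)=|U|/4\pi\ge t^2/(2\kappa^2+t^2)$, and
\[
\Var|v|\ge\E(m-|v|)_+^2=\int_0^m2(m-t)\,\PP(|v|<t)\,dt
\ge\frac{\int_0^m2(m-t)t^2\,dt}{2\kappa^2+m^2}=\frac{m^4}{6(2\kappa^2+m^2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(a)]
Let $v(x)=h(x)-\langle h(x),x\rangle x$ be the tangential part of $h$. Then
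\[
|v(x)|=\err(h(x),x)=|w\times Rh(x)|,\qquad\langle h(x),x\rangle=\langle Rh(x),w\rangle.
\]
Both are $1$-Lipschitz functions of $Rh(x)$, and the two frames share $w$. So~\eqref{eq:gap} gives
\begin{equation}\label{eq:two}
\Lc(h)\ge2\lambda\Var|v(x)|,\qquad\Lc(h)\ge2\lambda\Var\langle h(x),x\rangle.
\end{equation}
If $h$ is continuous and $\Lc(h)=0$, then $|v|$ is constant, and the constant is zero by the hairy ball theorem. Thus $h(x)=\pm x$ for each $x$, and the sign is constant by continuity.

Now let $h$ be $\ell$-Lipschitz. Averaging $h(Qx)$ over $Q\in SO(3)$ against smooth probability densities concentrating at the identity gives smooth maps $h_k\colon\Sp\to\R^3$. They converge uniformly to $h$, are $\ell$-Lipschitz, and satisfy $|h_k|\le1$. If $v_k$ is the tangential part of $h_k$ and $\Pi_x$ is the projection onto the tangent plane, then
\[
\nabla v_k=\Pi_x\,dh_k-\langle h_k,x\rangle I,
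\]
which has operator norm at most $\ell+1$. Apply Lemma~\ref{lem:variance} to $v_k$ with $\kappa=\ell+1$, let $k\to\infty$, and use~\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(b)]
\emph{The scheme.} Let $\vartheta\in[0,\pi]$ be the polar angle and $\psi$ the longitude, with unit coordinate vectors $e_\vartheta,e_\psi$. Let $\gamma(\vartheta)$ equal $\pi$ on $[0,\pi/4]$, equal $0$ on $[3\pi/4,\pi]$, and be linear in between. Away from the poles, put $e=\cos\gamma\;e_\vartheta+\sin\gamma\;e_\psi$. In the two polar regions, $e$ points toward the nearer pole. In the middle band,
\[
de=(d\gamma+\cos\vartheta\,d\psi)\,(x\times e)-\langle e,dx\rangle\,x.
\]
There the covectors $d\gamma$ and $\cos\vartheta\,d\psi$ are orthogonal, with lengths $2$ and at most $1$. So $de$ has operator norm at most $\sqrt6<3$ in the band.

Fix orthonormal vectors $w,u$. Let $R(x)$ be the rotation with $R(x)x=w$ and $R(x)e(x)=u$. The source is always $w$. With probability $\lambda$, use the interval whose poses are $R(x)$ with $x$ uniform. Otherwise draw a uniform $x$ and use a motionless interval with pose $R(x)$. Equality holds in~\eqref{eq:gap} for every $\phi$, so the gap is $\lambda$.

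\emph{The predictor.} Let $s(x)$ be the angular distance to the nearer pole. Put $\kappa=\ell+1$ and
\[
a(x)=\min\{\delta,\kappa s(x)\},\qquad h_\delta(x)=\cos a(x)\;x+\sin a(x)\;e(x).
\]
This map extends continuously to the poles, and its angular error is $a(x)$.

In the middle band $a=\delta$, so $dh_\delta$ has norm at most $1+3\delta\le\ell$. In a polar region, $h_\delta$ moves a point along its meridian to the signed distance $s'=s-\min\{\delta,\kappa s\}$ from the pole. The singular values of $dh_\delta$ are $|ds'/ds|\in\{1,\ell\}$ and $|\sin s'|/\sin s$. The second is at most $1$ if $|s'|\le s$. Otherwise it is at most $|s'|/s\le\ell$, because $\sin t/t$ decreases on $(0,\pi/4]$ and $|s'|\le\pi/4$. So $h_\delta$ is $\ell$-Lipschitz.

\emph{The loss.} The world-frame prediction is $R(x)h_\delta(x)=\cos a(x)\,w+\sin a(x)\,u$. Using $\sin s\le s$ in the area element of the two caps, we obtain
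\[
\Lc(h_\delta)\le2\lambda\Var a(x)\le2\lambda\,\E(\delta-a(x))^2
\le2\lambda\cdot\frac{2}{4\pi}\int_0^{\delta/\kappa}(\delta-\kappa s)^2\,2\pi s\,ds
=\frac{\lambda\delta^4}{6\kappa^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
In case (i), $F(p)=0$, and $F(x)=|x-p|^2H_{x-p}H_bw^\circ$ for $x\ne p$. By~\eqref{eq:listing}, $R_nF(x_n)=|x_n-p|^2w^\circ$ for every frame. Every nonzero sum of these vectors normalizes to $w^\circ$, so the loss is zero. Since $x=H_{x-p}H_bw$, the angle between $F(x)$ and $x$ equals that between $w^\circ$ and $w$.

In case (ii), $F=0$ where $q_1=0$, and elsewhere~\eqref{eq:up} gives $RF(x)=|q_1|\bar q\,\mathbf k$. Every nonzero sum normalizes to $\mathbf k$, so the loss is again zero. Finally, $\langle F(x),x\rangle=0$ for all $x$.
\end{proof}

\end{document}
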